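\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{An Elementary Proof of the Surrogate Bound for Streaming $K$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering a data stream is complicated by concept drift, since old batches may cease to be representative at an unknown time. Bidaurrazaga, P\'erez and Cap\'o showed that an exponentially weighted error approximates the $K$-means error on the batches received since the last drift. Their proof invokes Hoeffding's inequality. In this work, we prove their theorem from first principles, with the same constant. Both errors are averages, so their difference does not change when every squared distance is measured from the midpoint of its range. After this shift, it is enough to take expectations in a numerical inequality of Delyon, which is checked by a single differentiation. No reduction to two-point distributions, change of measure or Taylor expansion is needed. We also shorten the proofs of the two accompanying results on initialization.
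\end{abstract}

\section{Introduction}

Clustering is a basic tool for the analysis of unlabeled data, and $K$-means is among its most widely used formulations. We recall this problem and its streaming version before discussing the known proofs of the result that concerns us.

\subsection{$K$-means Problem}

For a finite set $X\subset\mathbb{R}^d$, the $K$-means problem asks for a set $C$ of $K$ centroids with the smallest value of
\begin{equation}
E(X,C)=\frac{1}{|X|}\sum_{\bx\in X}\|\bx-\bc_x\|^2,
\end{equation}
where $\bc_x$ is a point of $C$ nearest to $\bx$. The usual heuristic is Lloyd's algorithm \cite{Lloyd}, whose outcome depends on the initial centroids.

\subsection{Streaming Data}

In a stream the points come in batches, and their distribution may change over time. Such a change is called a \textit{concept drift} \cite{Gama}. Bidaurrazaga, P\'erez and Cap\'o \cite{BPC} introduced the streaming $K$-means (S$K$M) error, which counts only the batches since the last drift, and a surrogate that can be evaluated without locating the drift. Their main theorem is a confidence interval for the difference between the two.

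\paragraph{The Original Proof} In \cite{BPC} the difference is written as a series of independent bounded terms, and the probability estimate is left to Hoeffding's inequality \cite{Hoeffding}. That inequality combines the exponential form of Markov's inequality \cite{Chernoff} with Hoeffding's lemma, a bound on the exponential moment of a bounded variable. The lemma is the one substantial step of the whole argument.

\paragraph{Proofs of Hoeffding's Lemma} Two standard proofs give the required constant. The first uses convexity to pass to a two-point distribution and arrives at the family of functions $\ln(1-q+qe^y)-qy$. It bounds their second derivatives uniformly in $q$ and applies Taylor's theorem \cite{Hoeffding}, \cite[Lemma 2.2.1]{RS}. The second, which is the shortest earlier proof we know, differentiates the logarithm of the exponential moment twice under the expectation. It identifies the result as a variance under a tilted distribution, bounds that variance using the midpoint of the range, and integrates back \cite[Lemma 2.2]{BLM}.

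\paragraph{Self-normalized Bounds} Pointwise bounds on the exponential have been used for a different purpose, namely to control a martingale by its quadratic variations. This was done by Bercu and Touati \cite{BT} and sharpened by Delyon \cite{Delyon}; see \cite{Howard} for a survey. In that setting the increments are centered at their means.

\subsection{Contributions}

We give a self-contained proof of the main theorem of \cite{BPC}. The weights and their sum of squares are computed as in \cite{BPC}, and the final use of Markov's inequality is classical. The simplification is in the exponential moment bound, where either of the arguments above is replaced by one derivative of one explicit function, followed by linearity of expectation. The numerical inequality involved is Delyon's. Our observation is that it gives exactly the required constant when it is applied at the midpoint, to terms whose mean need not be zero. We have not found this use of it in the literature, although it is a short step from \cite{Delyon}.

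Section \ref{sec:skm} states the theorem, explains the proof, and shows why a citation of Hoeffding's inequality covers the entire difficulty. Section \ref{sec:init} treats the two results of \cite{BPC} on initialization. All proofs are given in Appendix \ref{app:proofs}, and none relies on a cited result.

\section{Streaming $K$-means Problem}\label{sec:skm}

In this section we follow the notation of \cite{BPC}. The stream is $\X=\{B^t\}_{t\geq0}$, where $B^t=\{\bx_i^t\}_{i=1}^N$ arrived $t$ steps ago, and $T\geq1$ batches have arrived since the last drift.

\begin{dfn}
The S$K$M error of a set of centroids $C$ is
\begin{equation}
E_*(\X,C)=\frac{1}{NT}\sum_{t=0}^{T-1}\sum_{\bx\in B^t}\|\bx-\bc_x\|^2 .
\end{equation}
\end{dfn}

\subsection{A Surrogate for S$K$M Error}

Since $T$ is unknown in practice, the cutoff is replaced by a geometric discount with parameter $\rho\in(0,1)$.

\begin{dfn}
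The surrogate error of $C$ is
\begin{equation}
E_\rho(\X,C)=\frac{1}{M_\X}\sum_{t\geq0}\rho^t\sum_{\bx\in B^t}\|\bx-\bc_x\|^2,
\end{equation}
where $M_\X=\sum_{t\geq0}\rho^t|B^t|=N/(1-\rho)$.
\end{dfn}

\begin{thm}[{\cite[Theorem 1]{BPC}}]\label{thm:main}
Fix $\bc\in\mathbb{R}^d$, $u>0$ and $\delta\in(0,1)$. Suppose that the points $\bx_i^t$ are independent, with distribution $p'$ for $t<T$ and $p$ for $t\geq T$, and that $\|\bx_i^t-\bc\|^2\leq u$ for all $i$ and $t$. Suppose also that
\[
\EE_p[\|\bx-\bc\|^2]=E,\qquad \EE_{p'}[\|\bx-\bc\|^2]=(1+\varepsilon)E .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\big|E_*(\X,\{\bc\})-E_\rho(\X,\{\bc\})-\rho^T\varepsilon E\big|<\gamma,
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma=u\sqrt{\frac{(2\rho^T-1)/T+(1-\rho)/(1+\rho)}{2N}\,\ln\frac{2}{\delta}} .
\end{equation}
\end{thm}

The statement in \cite{BPC} formally allows $u=0$. Both sides of (\ref{eq:main}) then vanish, so that case holds only with a non-strict inequality.

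Our proof uses nothing about the sign of $\varepsilon$, and nothing about the squared distance except that it lies in $[0,u]$. It therefore applies unchanged to any fixed set of $K$ centroids, with $\|\bx-\bc_x\|^2$ in place of $\|\bx-\bc\|^2$.

\subsection{Centering at the Midpoint}

All the calculus that we need is contained in the following inequality of Delyon \cite{Delyon}.

\begin{lem}\label{lem:point}
For every real $y$, we have $e^{y-y^2/6}\leq 1+y+y^2/3$.
\end{lem}

If $|y|\leq s$, both squares may be replaced by $s^2$. This bounds $e^y$ by an affine function of $y$, whose expectation is immediate under any distribution. The price is $s^2/6$ on the left and $s^2/3$ on the right, and these add up to the Gaussian exponent $s^2/2$.

Observe that the mean is not required to vanish, so we may choose the origin that makes $s$ smallest. A squared distance can be almost $u$ away from its mean, and using that bound would double $\gamma$. However, it is always within $u/2$ of the midpoint $u/2$, and this gives exactly (\ref{eq:gamma}).

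\subsection{Relation to Hoeffding's Inequality}

The proof in \cite{BPC} is short if Hoeffding's inequality is taken for granted. The next result shows that Theorem \ref{thm:main} gives back that inequality, with its sharp constant, for a broad class of i.i.d.\ samples. For this reason we count the proof of Hoeffding's inequality as part of the original argument. The result plays no role in our proof of Theorem \ref{thm:main}.

\begin{prop}\label{prop:converse}
Let $Z_1,Z_2,\ldots$ be i.i.d.\ in $[0,1]$ with mean $m\in(1/2,1)$, and let $\bar Z$ be the average of the first $n=2N$ of them. The statement of Theorem \ref{thm:main} implies that
\[
\Pr\Big[|\bar Z-m|>\sqrt{\ln(2/\delta)/(2n)}\Big]\leq\delta .
\]
\end{prop}

\section{Streaming Lloyd's Algorithm}\label{sec:init}

The algorithm of \cite{BPC} runs a weighted Lloyd iteration on the finitely many stored batches, giving weight $\omega_x=\rho^t$ to each $\bx\in B^t$. Its two initializations rest on the results below. Both follow from the classical identity
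\begin{equation}\label{eq:huygens}
\sum_{\bx\in P}\omega_x\|\bx-\bc\|^2=\sum_{\bx\in P}\omega_x\|\bx-\bg\|^2+w\|\bg-\bc\|^2
\end{equation}
for a set $P$ of total weight $w$ and weighted center of mass $\bg$. The identity holds because the cross term contains $\sum_{\bx\in P}\omega_x(\bx-\bg)=0$.

\subsection{Weighted Initialization}

Partition the points of the earlier batches into nonempty clusters $P_1^*,\ldots,P_K^*$, and those of $B^0$ into nonempty clusters $P_1^0,\ldots,P_K^0$. Let $w_k^*,w_k^0$ be their total weights. As in the proof in \cite{BPC}, let $\bc_k^*,\bc_k^0$ be their weighted centers of mass.

\begin{thm}[{\cite[Theorem 2]{BPC}}]\label{thm:upper}
There is a number $A$, independent of $C$, such that $E_\rho(\X,C)$ is at most
\[
A+\frac{1}{M_\X}\sum_{k=1}^K\Big(w_k^*\min_{\bc\in C}\|\bc_k^*-\bc\|^2+w_k^0\min_{\bc\in C}\|\bc_k^0-\bc\|^2\Big).
\]
\end{thm}

The original proof also uses (\ref{eq:huygens}), batch by batch, and then recombines the batches. Applying it to whole clusters removes the recombination.

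\subsection{Hungarian Initialization}

The second initialization pairs each earlier cluster with a new one through a permutation $\sigma$ of $\{1,\ldots,K\}$.

\begin{thm}[{\cite[Theorem 3]{BPC}}]\label{thm:pair}
The function
\[
\sum_{k=1}^K\big(w_k^*\|\bc_k-\bc_k^*\|^2+w_{\sigma(k)}^0\|\bc_k-\bc_{\sigma(k)}^0\|^2\big)
\]
of $\bc_1,\ldots,\bc_K$ has its unique minimum at
\[
\bc_k=\frac{w_k^*\bc_k^*+w_{\sigma(k)}^0\bc_{\sigma(k)}^0}{w_k^*+w_{\sigma(k)}^0}.
\]
\end{thm}

\section{Conclusions}

We have derived the confidence interval of \cite{BPC} from geometric series, Markov's inequality and one inequality in a single real variable. The constant is unchanged, and the infinite past of the stream is handled explicitly. Measuring squared distances from the midpoint of their range is what allows a pointwise bound to replace the usual analysis of the moment generating function.

\appendices

\section{Proofs}\label{app:proofs}

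\begin{proof}[Proof of \textbf{Lemma \ref{lem:point}}]
The function $h(y)=(1+y+y^2/3)\,e^{y^2/6-y}$ has derivative $h'(y)=(y^3/9)\,e^{y^2/6-y}$, which has the sign of $y$. Hence $h(y)\geq h(0)=1$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:main}}]
In the difference $D=E_*-E_\rho$, the average over batch $t$ has coefficient $a_t=\mathbf{1}_{t<T}/T-(1-\rho)\rho^t$. Summing geometric series gives
\begin{gather*}
\sum_{t<T}a_t=\rho^T=-\sum_{t\geq T}a_t,\\
\sum_{t\geq0}a_t^2=\frac1T-\frac{2(1-\rho^T)}{T}+\frac{1-\rho}{1+\rho}.
\end{gather*}
By the first line, $\mu=\EE[D]=\rho^T\varepsilon E$ and the coefficients add up to zero. We may therefore subtract $u/2$ from every squared distance:
\[
D=\sum_{t\geq0}\sum_{i=1}^N V_i^t,\qquad V_i^t=\frac{a_t}{N}\Big(\|\bx_i^t-\bc\|^2-\frac u2\Big).
\]
Here $|V_i^t|\leq s_t=u|a_t|/(2N)$. Put $S=N\sum_t s_t^2>0$. By the second line, (\ref{eq:gamma}) reads $\gamma^2=2S\ln(2/\delta)$.

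Fix $\lambda\in\mathbb{R}$, and write $y=\lambda V_i^t$ and $s=|\lambda|s_t$. Lemma \ref{lem:point} gives $e^{y}\leq e^{s^2/6}(1+y+s^2/3)$. Taking expectations and using $1+z\leq e^z$, we obtain
\[
\EE[e^{y}]\leq e^{s^2/6}\big(1+\EE[y]+s^2/3\big)\leq e^{\EE[y]+s^2/2}.
\]
By independence, these bounds multiply to
\[
\EE[e^{\lambda(D-\mu)}]\leq e^{\lambda^2S/2}.
\]
The passage from finitely many terms to the whole series is justified by bounded convergence, since every partial sum is at most $N\sum_t s_t\leq u$ in absolute value.

Markov's inequality with $\lambda=\pm\gamma/S$ now yields
\[
\Pr[\pm(D-\mu)\geq\gamma]\leq e^{-\gamma^2/S}\,e^{\gamma^2/(2S)}=\delta/2 .
\]
Adding the two probabilities proves (\ref{eq:main}).
\end{proof}

\begin{proof}[Proof of \textbf{Proposition \ref{prop:converse}}]
Take $d=T=u=1$ and $\bc=0$. Let $\bx_i^0=\sqrt{Z_i}$, and let $\bx_i^t=\sqrt{1-Z_{tN+i}}$ for $t\geq1$. Then $E=1-m$, $\varepsilon E=2m-1>0$ and
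\[
\gamma=\rho\sqrt{\frac{\ln(2/\delta)}{N(1+\rho)}} .
\]
Let $Y_t\in[0,1]$ be the average squared distance in batch $t$. We have $E_*-E_\rho=\rho(Y_0-R)$, where $R=(1-\rho)\sum_{t\geq1}\rho^{t-1}Y_t$. Moreover, $|R-Y_1|\leq\rho$ and $Y_0-Y_1=2\bar Z-1$. Dividing (\ref{eq:main}) by $2\rho$ shows that, with probability at least $1-\delta$,
\[
|\bar Z-m|<\sqrt{\ln(2/\delta)/(4N)}+\rho/2 .
\]
The claim follows on letting $\rho$ decrease to $0$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:upper}}]
Let $P$ be one of the $2K$ clusters. A sum of minima is at most the minimum of the sum, so (\ref{eq:huygens}) gives
\[
\sum_{\bx\in P}\omega_x\|\bx-\bc_x\|^2\leq\sum_{\bx\in P}\omega_x\|\bx-\bg\|^2+w\min_{\bc\in C}\|\bg-\bc\|^2 .
\]
The first term on the right does not involve $C$. Add over the clusters and divide by $M_\X$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:pair}}]
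Apply (\ref{eq:huygens}) to the two points $\bc_k^*$ and $\bc_{\sigma(k)}^0$, with weights $w_k^*$ and $w_{\sigma(k)}^0$. The $k$-th summand equals a constant plus $w\|\bg-\bc_k\|^2$, which is smallest exactly at $\bc_k=\bg$.
\end{proof}

\end{document}
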